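# A Superlogarithmic Lower Bound for Locally Optimal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cut is *locally optimal* if every node has at least half of its neighbors on the other side. Balliu et al. recently showed that in bounded-degree graphs such a cut, like a solution to any other *local potential problem*, can be found in polylogarithmically many rounds of the LOCAL model. The known lower bounds for bounded degrees are $\Omega(\log n)$ for deterministic algorithms and $\Omega(\log\log n)$ for randomized algorithms.

We show that there is a constant $\Delta$ such that finding a locally optimal cut in graphs of maximum degree at most $\Delta$ requires $\Omega(\log^{3/2}n/\log\log n)$ rounds. The bound holds in the deterministic, randomized and quantum LOCAL models. Hence a locally optimal cut is asymptotically harder to find than a cut whose expected size is 99% of the global maximum.

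The proof uses gap amplification, from the theory of probabilistically checkable proofs, to build a *router*. This is a bounded-degree graph in which every local optimum approximately applies a prescribed permutation to many bits, although the geometry of the graph does not depend on the permutation.

## 1 Introduction

We prove that local potential problems can require more than logarithmically many rounds in bounded-degree graphs. This already happens for their basic example, the locally optimal cut problem, when the degree bound is a sufficiently large constant (Section 1.1). The proof needs a way of forcing labels that reaches further than a chain of majority decisions (Section 1.2).

### 1.1 Locally optimal cuts

A *cut* of a graph gives each node a label in $\{-1,+1\}$. It is *locally optimal* if each node differs from at least half of its neighbors. Every maximum cut has this property, so a solution always exists.

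**Distributed graph algorithms.** In the LOCAL model [Lin92], the $n$ nodes of the input graph have unique identifiers and exchange messages of unbounded size in synchronous rounds. Each node must output its own label, and the cost is the number of rounds. The randomized model adds random bits. The quantum-LOCAL model [GKM09] adds quantum computation and communication.

**Broader context: locally checkable labelings.** For a fixed degree bound, locally optimal cut is a locally checkable labeling problem (LCL) [NS95]. It is also a *local potential problem* in the sense of Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid and Suomela [BBD+25]: a violated constraint can always be repaired by a local change that improves a sum of local utilities.

There are LCLs whose complexity is superlogarithmic but polylogarithmic [BHK+18, BBOS20]. Those problems were designed to have such complexities.

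**Prior work.** For bounded degrees, locally optimal cut requires $\Omega(\log n)$ deterministic rounds and $\Omega(\log\log n)$ randomized rounds, by a reduction from sinkless orientation [BHL+19]. To our knowledge these are the best earlier lower bounds.

The work closest to ours is [BBD+25]. It solves every bounded-degree local potential problem in $O(\log^6 n)$ randomized rounds and $\tilde O(\log^8 n)$ deterministic rounds. It also proves a quantum lower bound of $\Omega(\min\{\Delta,\sqrt n\})$ for locally optimal cut, which is constant when $\Delta$ is. It leaves open whether randomness gives $\operatorname{poly}(\log\log n)$ rounds, and whether any nontrivial quantum lower bound holds for bounded degrees.

Chang and Dolatabadi [CD26] study *$\alpha$-locally balanced* cuts, in which each node differs from at least an $\alpha$ fraction of its neighbors. They obtain $O(\log^2 n)$ randomized rounds for every constant $\alpha<1/4$.

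**Our contribution.** We show that for some constant $\Delta$, locally optimal cut requires
$$\Omega\!\left(\frac{\log^{3/2}n}{\log\log n}\right)$$
rounds in graphs of maximum degree at most $\Delta$ (Theorem 3.1). This holds for deterministic, randomized and quantum algorithms with success probability $2/3$. There are three consequences.

1. Local potential problems cannot all be solved in $O(\log n)$ rounds, in any of the three models. This answers both questions above, and it shows that the deterministic $\Omega(\log n)$ bound is not tight either.
2. Local optimality is harder than approximate global optimality. For constant $\gamma>0$, a cut of expected size at least $1-\gamma$ times the maximum takes $O(\log n)$ rounds: solve each cluster of a low-diameter decomposition [MPX13] optimally.
3. The same lower bound holds for $\alpha$-locally balanced cuts for some constant $\alpha<1/2$. Indeed, for $\alpha>\frac12-\frac1{2\Delta}$ such cuts are locally optimal in our graphs.

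**Open questions.** The bound does not match the known algorithms, and the right exponent of $\log n$ remains open. Our constant $\Delta$ is very large, and the proof says nothing about small degrees such as $\Delta=3$.

### 1.2 New techniques and key ideas

**Informal intuition.** The standard way to compute with local optima is to let heavy objects dictate the values of lighter ones [SY91]. In an unweighted bounded-degree graph, an object of weight $\mu$ is a group of about $\mu$ nodes. Each forcing step covers a constant distance and loses a constant factor of weight, so a chain of such steps has length $O(\log n)$. We need to cover more distance for the same loss.

**Routers and geometry (Section 3).** A router reads $N$ bits and outputs them in a prescribed order. It may err on a $\zeta$ fraction of the bits. In return, it loses only a factor $\operatorname{poly}(1/\zeta)$ in weight, regardless of $N$. The prescribed order affects only local details of its graph.

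We place $D+1$ layers of routers on a $D$-dimensional torus, with $D=\Theta(\log n/\log\log n)$. Consecutive layers are linked in all directions $\sigma\in\{\pm1\}^D$, and the routers send each bit straight ahead. A bit therefore advances by $D$ in the $\ell_1$ norm in each layer.

The links are attached to each router in random order. A short path in the graph that enters a router thus leaves it in a random direction, and advances only about $\sqrt D$ towards any given target. The bits outrun all short paths by a factor of about $\sqrt D$. Layered lattices with straight routes are also used in lower bounds for shortcuts and spanners [Hes03, AB17].

**Building a router (Section 4).** A circuit of depth $O(\log N)$ can compute the permuted string together with a locally checkable proof of its correctness. The result, however, is too light by a factor $\operatorname{poly}(N)$.

We regain the weight with *amplifiers*. An amplifier has a register and a heavy switch, which is on when the register passes most checks. While the switch is off, a much lighter hint is enough to overwrite the register. A good hint therefore forces the switch on, and the register can then be read with large weight.

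Each amplifier multiplies the error by a constant. We cancel this with one step of Dinur's gap amplification [Din07], used as a decoder.

**Back to cuts (Section 5).** The main difficulty is the heavy switch, because a large group of nodes can settle in a half-on state. We exclude such states with a tower of smaller and smaller groups that ends in a constant-size majority vote. Each level of the tower reduces the error that it receives from the level below.

## 2 Preliminaries

### 2.1 Notation and definitions

A *bit* is an element of $\{\pm1\}$. We set $\operatorname{sgn}(0)=1$ and $[k]=\{1,\dots,k\}$. Logarithms are binary, and $\operatorname{dist}$ denotes relative Hamming distance.

**Non-signaling.** We use only the following property of a $T$-round algorithm. If two $n$-node graphs agree on the radius-$T$ view of a node set $U$, including identifiers and ports, then the outputs on $U$ have the same joint distribution in both graphs. This holds in all three models [GKM09, AF14].

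We cite two standard results.

**Lemma 2.1** (Expanders; see [HLW06, Din07]). *For every $\lambda>0$ there is $d_\lambda$ such that for every $k\ge1$ some $d_\lambda$-regular multigraph on $k$ vertices has all nontrivial eigenvalues of its random walk in $[-\lambda,\lambda]$.*

We call such a graph a *$\lambda$-expander*.

**Lemma 2.2** (Proximity testers [DR06, BGH+06, Din07]). *There are constants $q$ and $\gamma_0>0$ with the following property. For every nonempty set $P$ of bit strings of a common length, there is a finite list of $q$-ary constraints on an input string and some auxiliary bits such that:*

- *every input in $P$ has an extension that satisfies all constraints;*
- *every extension of any input $a$ violates at least a $\gamma_0\operatorname{dist}(a,P)$ fraction of the constraints.*

We apply Lemma 2.2 only to strings of constant length.

### 2.2 Switch networks

We describe the construction in an intermediate model whose variables take values in $[-1,1]$. The *regret* of a value $y$ under a *force* $F\in\mathbb R$ is
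$$\operatorname{reg}(y,F)=|F|-Fy=|F|\cdot|y-\operatorname{sgn}F|.$$
It is affine in $y$, and it is subadditive and $2$-Lipschitz in $F$. If $|y|\le1/2$, then $|F|\le2\operatorname{reg}(y,F)$.

**Definition 2.3** (Switch network). A *term* is a multilinear polynomial whose argument slots are filled with variables. A variable may fill several slots. A *module* $M$ has a weight $w_M>0$ and a list of terms, whose average is its *signal* $g_M$. A module is either *plain* or a *switch*. The polynomials of a switch must be bounded by $1$ in absolute value when all slots range over $[-1,1]$.

A *network* is a finite set of modules. A *pin* is a plain module with the single term $+y$ or $-y$.

For a set $S$ of variables, let $w(S)$ be the total weight of the modules that contain a variable of $S$.

**Definition 2.4** (Equilibrium). A *state* gives each variable a value in $[-1,1]$ and each module a value $\theta_M\in\{0,1\}$, where $\theta_M=1$ for plain modules. The force on a variable $y$ is
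$$F_y=\sum_M\theta_Mw_M\,\partial_yg_M.$$
The state is an *$\varepsilon$-equilibrium* if:

1. every switch with $\theta_M=1$ has $g_M\ge-\varepsilon$, and every switch with $\theta_M=0$ has $g_M\le\varepsilon$;
2. every set $S$ of variables satisfies $\sum_{y\in S}\operatorname{reg}(y,F_y)\le\varepsilon\,w(S)$.

**Definition 2.5** (Tame family). The *load* of a module $M$ on one of its variables $y$ is $w_M$ times the fraction of its terms that contain $y$. A family of networks is *tame* if its polynomials come from one finite list and, for some constant $C$:

- each variable lies in at most $C$ modules;
- all loads are at least $1$;
- any two loads on the same variable are within a factor $C$ of each other.

The networks of Sections 3 and 4 do not depend on $\varepsilon$, which is chosen after all their constants. In particular, the constants in the notation $O(\varepsilon)$ do not depend on $\varepsilon$.

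### 2.3 Gates and circuits

A *gate* of weight $w$ has an input expression $h$ and output variables $y_1,\dots,y_k$, with average $\bar y$. It consists of two modules of weight $w$: a switch with signal $(2h+\bar y)/3$, and a plain module with signal $-\bar y/6$. We use three kinds of gates.

- In a *simple gate*, $k=1$ and $h$ is the multilinear extension of a Boolean function of at most two variables. A *copy gate* computes the identity.
- In a *broadcaster*, $h$ is a single variable, and there is one term per output.
- In a *collector*, $k=1$ and $h$ is an average of variables, with one term of the switch per input.

The outputs are *wires* of *strength* $w/k$. They *carry* the bit $2\theta-1$, where $\theta$ is the state of the switch. The variable of a pin of weight $w$ is also a wire. It has strength $w$ and carries the sign of the pin.

**Lemma 2.6.** *The following hold in an $\varepsilon$-equilibrium with $\varepsilon<1/6$.*

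*(a) If a gate has $|h|\ge3/4$, then its outputs carry $\operatorname{sgn}h$.*

*(b) Let $S$ be a set of wires of strength $\mu$. Suppose that on each of them, the modules outside its own gate or pin exert a total force of absolute value at most $\mu/12$. Then the average distance between the value of a wire in $S$ and the bit it carries is at most $12\varepsilon\,w(S)/(\mu|S|)$.*

*Proof.* In (a), the signal of the switch has the sign of $h$ and absolute value at least $1/6$.

In (b), a gate exerts force $(2\theta-1)\mu/6$ on each output, and a pin exerts more in the direction of its bit. So the total force points towards the carried bit and has absolute value at least $\mu/12$. Now apply condition 2 of Definition 2.4 to $S$. ∎

Whenever we use (b), we have $w(S)=O(\mu|S|)$, so the bound is $O(\varepsilon)$.

A *circuit* is a layered Boolean circuit with fan-in and fan-out at most two. It may contain constants, and its outputs are not read by its own gates. To realize it on input wires of strength $\mu$, we use simple gates of weight $100^{-i}\mu$ in layer $i$, and pins of that weight for the constants.

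Suppose that each input wire comes from a pin or a single-output gate and is read only by the circuit. Apply Lemma 2.6(b) to each input or internal wire separately. For small $\varepsilon$, its value is within $1/10$ of its bit. By part (a) and induction, **every wire of the circuit carries exactly the correct bit**.

## 3 A lower bound for locally optimal cut

**Theorem 3.1.** *There are constants $\Delta$ and $c>0$ such that the following holds for all sufficiently large $n$. Suppose that a deterministic, randomized or quantum LOCAL algorithm finds a locally optimal cut with probability at least $2/3$ in every $n$-node graph of maximum degree at most $\Delta$. Then it takes at least $c\log^{3/2}n/\log\log n$ rounds.*

The proof rests on two lemmas. The first turns networks into graphs, and we prove it in Section 5.

**Lemma 3.2** (Simulation). *For every tame family and every $\varepsilon>0$ there is a constant $\Delta$ as follows. Each network of the family, of total weight $W$, has a* skeleton *graph and a simple graph $G$. Both have at most $\Delta W$ nodes and maximum degree at most $\Delta$, and they satisfy these properties.*

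*(i) The skeleton contains $\nu(y)$* copies *of each variable $y$, where $\nu(y)$ is the smallest load on $y$, rounded up. It is the union of one graph per module, whose nodes are the copies of the module's variables and some private nodes. That graph depends only on the module, up to renaming variables, and on the numbers $\nu(y)$. It does not depend on the sign of a pin.*

*(ii) Each node of $G$ has an* owner *in the skeleton. Adjacent nodes have equal or adjacent owners.*

*(iii) Each cut of $G$ assigns a value to each variable $y$, determined by the labels of the nodes owned by copies of $y$. If the cut is locally optimal, these values extend to an $\varepsilon$-equilibrium.*

*(iv) Changing the sign of a pin on $y$ changes nothing except edges of $G$ between nodes owned by copies of $y$.*

The second lemma provides routers, and we prove it in Section 4.

**Lemma 3.3** (Routers). *There are constants $C$ and $\varepsilon>0$ as follows. Let $N$ be sufficiently large, $1/N\le\zeta\le1/2$, and $\mu\ge N^C$. There is a network of total weight at most $N^C\mu$ that reads $N$ input wires of strength $\mu$ and has $N$ output wires of a common strength $\mu'$. The ratio $\mu'/\mu$ lies in $[\zeta^C,1]$ and does not depend on $\mu$. Each output is the only output of its gate.*

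*For every permutation $\pi$ of $[N]$, the signs of the router's pins can be chosen so that the following holds. Suppose that each input comes from a pin or a simple gate and is read only by the router. Suppose also that each output is read by at most one gate, a copy gate of weight $\mu'/100$. Then in every $\varepsilon$-equilibrium, output $i$ carries the same bit as input $\pi(i)$ for all but at most $\zeta N$ indices $i$.*

*These networks, with their inputs and outputs attached in this way, form a tame family.*

### 3.1 The lower bound graph

Let $D$ be large. Set
$$\Sigma=\{\pm1\}^D,\qquad N=2^D,\qquad \zeta=\frac1{10(D+1)},\qquad \ell=\lceil\log D\rceil.$$

**Routers.** There is a router $(s,v)$ for each layer $s\in\{0,\dots,D\}$ and each position $v\in\mathbb Z_{4D}^D$. Every router has two bijections $\alpha,\beta\colon[N]\to\Sigma$, which we choose below. They assign *directions* to its inputs and outputs, respectively. We program the router with $\pi=\alpha^{-1}\circ\beta$, so that it preserves directions.

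**Links.** For $s<D$, a chain of $\ell$ copy gates leads from the output with direction $\sigma$ of router $(s,v)$ to the input with direction $\sigma$ of router $(s+1,v+\sigma)$. We call this chain a *link*.

**Rays.** The inputs of layer $0$ are pins, whose signs we call *secrets*. The *ray* $(v,\sigma)$ starts at the input with direction $\sigma$ of router $(0,v)$. It ends at the output with direction $\sigma$ of router $(D,v+D\sigma)$.

**Properties.** A router and a link together reduce strength by a factor $D^{O(1)}$. We give the inputs of layer $D$ strength $N^C$, which determines all other strengths. The resulting networks form a tame family, and their total weight is $D^{O(D)}$.

We apply Lemma 3.2 with the $\varepsilon$ of Lemma 3.3, which we may assume to be small. This gives a constant $\Delta$, a skeleton and a graph $G$, each with $D^{O(D)}$ nodes.

In each layer, the router outputs are in bijection with the rays. So in every $\varepsilon$-equilibrium, all but a $(D+1)\zeta=1/10$ fraction of the rays carry their secret to their last wire. The next lemma shows that the two ends of each ray can be far apart.

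**Lemma 3.4.** *There is a constant $c_0>0$ such that, for all large $D$, the bijections can be chosen with the following property. For all $v$ and $\sigma$, the distance in the skeleton between the routers $(0,v)$ and $(D,v+D\sigma)$ exceeds $t=\lfloor c_0D^{3/2}\sqrt{\log D}\rfloor$.*

*Proof.* Choose all bijections independently and uniformly at random. We count the copies of a router's inputs and outputs as part of that router.

By Lemma 3.2(i), the skeleton of each router is fixed, and all links between two given layers have the same skeleton. The bijections only determine where the links are attached. We can therefore describe a walk of length at most $t$ that starts in a router by its first node and a sequence of ports, in a way that does not depend on the bijections. For large $D$ we have $t\ge D\log D$. So there are at most $e^{C_1t}$ descriptions, where $C_1$ does not depend on $c_0$.

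Fix a description and follow the walk. When it completes a crossing of a link for the first time, we reveal the direction of the link and the input or output at which it arrives. We call such a crossing *fresh*. No other information about the bijections is needed to follow the walk.

A crossing takes at least $\ell$ steps, so there are $r\le t/\ell\le N/2$ fresh crossings. Let their directions be $\sigma_1,\dots,\sigma_r$. Given the past, $\sigma_j$ is uniform among the directions not yet revealed on the relevant side of the current router. Each value thus has probability at most $2/N$.

Fix $h\in\Sigma$. For uniform $\sigma\in\Sigma$ we have $\mathbb E\exp(\langle\sigma,h\rangle^2/(4D))\le\sqrt2$. The corresponding conditional expectation for $\sigma_j$ is therefore at most $3$, and
$$\Pr\Big[\sum_j\langle\sigma_j,h\rangle^2>C_2Dt\Big]\le3^te^{-C_2t/4}.$$
Take $C_2$ large, independently of $c_0$, and apply a union bound over all descriptions and all $h$. We obtain bijections for which none of these events occurs. By Cauchy–Schwarz, every walk and every $h$ then satisfy
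$$\sum_j|\langle\sigma_j,h\rangle|\le\sqrt{(t/\ell)\,C_2Dt}\le c_0\sqrt{C_2}\,D^2<D^2,\tag{1}$$
provided that $c_0$ is small.

Apart from the first router, each router on the walk is first reached by a fresh crossing from a router visited earlier. So the total change of position is congruent modulo $4D$ to a vector $u=\sum_ja_j\sigma_j$ with $a_j\in\{-1,0,1\}$. Taking for $h$ the sign vector of $u$ in (1) gives $\|u\|_1<D^2$. However, every integer vector congruent to $D\sigma$ modulo $4D$ has $\ell_1$ norm at least $D^2$. ∎

*Proof of Theorem 3.1.* Choose $D=\Theta(\log n/\log\log n)$ so that $G$ has at most $n$ nodes, and pad it with isolated nodes. Fix the bijections of Lemma 3.4. Fix identifiers, and order the ports of each node by the identifiers of its neighbors. Choose the secrets independently and uniformly at random.

Suppose that an algorithm runs in at most $t$ rounds and succeeds with probability at least $2/3$. Its output assigns a value to the last wire of each ray, by Lemma 3.2(iii). Call the ray *correct* if the sign of this value equals its secret.

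If the cut is locally optimal, then by Lemma 2.6(b) the sign of each last wire is the bit it carries. At least $9/10$ of the rays are then correct. So the expected fraction of correct rays is at least $\frac23\cdot\frac9{10}=\frac35$.

Now fix a ray, and let $U$ be the set of nodes owned by copies of its last wire. By Lemma 3.2(ii), (iv) and Lemma 3.4, changing its secret changes only edges whose endpoints are at distance more than $t$ from $U$. By non-signaling, the output on $U$ is independent of that secret. So each ray is correct with probability exactly $1/2$, a contradiction.

Finally, $t=\Omega(\log^{3/2}n/\log\log n)$. ∎

## 4 Construction of routers

### 4.1 Preliminary definitions and results

A *constraint system* on a graph $H$ of maximum degree at most $d$ gives each vertex a predicate on the bits in its closed neighborhood. Its *table* $I$ is the string of all truth tables, with $2^{d+1}$ bits per vertex. For an assignment $z$ of bits to the vertices, $\operatorname{err}(I,z)$ is the fraction of violated predicates.

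The first lemma is Dinur's gap amplification, stated with explicit local encoders and decoders, and with a graph that does not depend on the table.

**Lemma 4.1.** *There are constants $d\ge5$ and $\eta_0\in(0,1)$ such that for every $\kappa\ge2$ there is a constant $B$ as follows. Let $H$ have $m\ge B$ vertices and maximum degree at most $d$. Then there are a graph $H'$ with between $m$ and $Bm$ vertices and maximum degree at most $d-1$, an injection $\iota\colon V(H)\to V(H')$, and circuits of depth $B$ computing maps*
$$I\mapsto I',\qquad (I,z)\mapsto\operatorname{Enc}(I,z),\qquad z'\mapsto\operatorname{Dec}(z'),$$
*with these properties.*

*(a) If $\operatorname{err}(I,z)=0$, then $z'=\operatorname{Enc}(I,z)$ satisfies $\operatorname{err}(I',z')=0$ and $z'\circ\iota=z$.*

*(b) If $\operatorname{err}(I',z')\le\eta_0$, then $\operatorname{err}(I,\operatorname{Dec}(z'))\le\operatorname{err}(I',z')/\kappa$.*

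*(c) Every $z'$ satisfies $\operatorname{dist}(z'\circ\iota,\operatorname{Dec}(z'))\le B\operatorname{err}(I',z')$.*

From now on $d$ and $\eta_0$ are fixed. The second lemma gives a locally checkable proof that one string is a prescribed permutation of another.

**Lemma 4.2.** *There is a constant $R$ such that for every large $N$ there is a graph $H$ with at most $N^R$ vertices and maximum degree at most $d$, as follows. It contains disjoint* bundles *$X_1,\dots,X_N,Y_1,\dots,Y_N$ of equal size, which together cover at least half of its vertices.*

*For a permutation $\pi$ and $x\in\{\pm1\}^N$, the* pattern of $x$ *puts $x_i$ on $X_i$ and $x_{\pi(i)}$ on $Y_i$. For every $\pi$ there is a table $I_\pi$ such that:*

*(a) a circuit of depth $O(\log N)$ and size $N^{O(1)}$ maps each $x$ to a satisfying assignment that extends the pattern of $x$, and only the constants of this circuit depend on $\pi$;*

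*(b) every assignment $z$ agrees with the pattern of some $x$ on all but an $R\operatorname{err}(I_\pi,z)$ fraction of the bundle vertices.*

We defer both proofs to Section 4.4.

### 4.2 The amplifier

Let $C_3=20(d+2)$ and $\eta=\eta_0/(2C_3)$. An *amplifier* for a graph $H$ with $m$ vertices reads two sets of wires:

- wires of strength $\mu$ that carry a table $I$;
- wires $s_u$, for $u\in V(H)$, of strength $\mu_0$, that carry an assignment called the *hint*.

The ratio $\mu/\mu_0$ may be any fixed constant.

For each vertex $u$, the amplifier has a *register* variable $y_u$ and a *readout* variable $o_u$. Let $v_u\in[0,1]$ be the multilinear extension of the indicator that $u$ is violated, evaluated on the table wires and the register. The amplifier consists of:

1. a plain module of weight $\mu_0m/100$ with signal $\frac1m\sum_uy_us_u$;
2. a switch of weight $w=\mu m/100$ with signal
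$$g=\frac1{4m}\sum_u\Big(4\eta-v_u-(1-y_u^2)+\eta\,y_uo_u\Big);$$
3. for each $u$, a copy gate of weight $\eta w/(100m)$ that reads $o_u$.

The wires of these copy gates are the outputs. Their strength is $\eta\mu/10^4$, which does not depend on $\mu_0$.

**Lemma 4.3.** *Let $\varepsilon$ be small enough in terms of $\mu/\mu_0$. In every $\varepsilon$-equilibrium in which the hint has error at most $\eta$ for $I$, the outputs carry an assignment $z$ with $\operatorname{err}(I,z)\le C_3\eta$.*

*Proof.* By Lemma 2.6(b), the table wires and the hint wires are on average within $O(\varepsilon)$ of their bits.

Suppose that the switch is off. Then the force on $y_u$ is $\mu_0s_u/100$. The regret bound for the register gives $\frac1m\sum_u(|s_u|-s_uy_u)=O(\varepsilon)$. So the register is on average within $O(\varepsilon)$ of the hint. Each $v_u$ is $1$-Lipschitz in each argument, and each variable enters at most $d+1$ of them. Hence
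$$4g\ge4\eta-\eta-\eta-O(\varepsilon)>4\varepsilon.$$
This is impossible for a switch that is off.

So the switch is on and $g\ge-\varepsilon$. It follows that
$$\frac1m\sum_u\big(v_u+1-y_u^2\big)\le6\eta.$$
Let $\hat y_u=\operatorname{sgn}y_u$. Since $1-|y_u|\le1-y_u^2$, the register is on average within $6\eta$ of $\hat y$. Therefore $\operatorname{err}(I,\hat y)\le7\eta+6(d+1)\eta$.

All but a $12\eta$ fraction of the vertices have $|y_u|\ge1/2$. For these vertices, the switch pushes $o_u$ towards $\hat y_u$ with force at least $\eta w/(8m)$, while the copy gate exerts at most $\eta w/(100m)$. By the regret bound, $o_u$ is within $1/4$ of $\hat y_u$ for all but $O(\varepsilon m)$ of them.

By Lemma 2.6(a), $\operatorname{dist}(z,\hat y)\le13\eta$. So $\operatorname{err}(I,z)\le7\eta+19(d+1)\eta\le C_3\eta$. ∎

### 4.3 Proof of Lemma 3.3

**The constraint systems.** Let $H_0$ be the graph of Lemma 4.2, and let $k$ be the size of its bundles. For a string $a$ indexed by $\bigcup_iX_i$, let $I_0(a)$ be the table $I_\pi$ with the added requirement that these vertices hold $a$.

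Apply Lemma 4.1 repeatedly with $\kappa=4C_3$. This gives graphs $H_j$ and tables $I_j(a)$, where $I_j(a)$ is computed from $a$ in depth $O(j+1)$. Let
$$j_0=\big\lceil\log(20(R+2)/\zeta)\big\rceil,\qquad J=j_0+\lceil\log N\rceil.$$

Let $x$ be the string carried by the router's inputs. Let $a^*$ be the string that equals $x_i$ on $X_i$, and write $I_j^*=I_j(a^*)$.

**Distributing the input.** Input $i$ feeds a broadcaster of weight $\mu/100$ with $k$ outputs. Each output is read by a copy gate of weight $\bar\mu=\mu/(10^4k)$. By Lemma 2.6, all but an $O(\varepsilon)$ fraction of these $k$ gates carry $x_i$.

We reduce this error by expander majorities, as in fault-tolerant circuits [Pip85]. Place a $\frac18$-expander on each bundle. A *cleaning round* replaces each bit by the majority of its neighbors. If an $f\le1/4$ fraction of the bits is wrong, then by Chebyshev's inequality the fraction that is wrong afterwards is at most
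$$\frac{f/64}{(1/2-f)^2}\le\frac f4.$$
Each round has constant depth.

A bit of $a$ affects $2^{O(j+1)}$ bits of $I_j(a)$, and $H_j$ has at least as many vertices as $H_0$. So after $O(j+1)$ cleaning rounds we can compute a table $\tilde I_j$ that differs from $I_j^*$ at an $O(\varepsilon)$ fraction of the vertices, uniformly in $j$.

After $O(\log N)$ cleaning rounds we have $a^*$ exactly. From it, Lemmas 4.2(a) and 4.1(a) compute a satisfying assignment $s_J$ of $I_J^*$.

These computations branch off one chain of cleaning rounds. So for some constant $A$, a single circuit outputs $\tilde I_j$ at depth at most $A(j+1)$ for all $j_0\le j\le J$, and outputs $s_J$ at depth at most $A(J+\log N)$. Using copy gates, we place $\tilde I_j$ at depth exactly $2A(j+1)$ and $s_J$ at depth exactly $2A(J+1)$. The wires of $\tilde I_j$ then have strength
$$\mu_j=100^{-2A(j+1)}\bar\mu.$$

**Regaining weight.** For $j=J,J-1,\dots,j_0$, we add an amplifier for $H_j$ with table $\tilde I_j$ and hint $s_j$. Let $z_j$ be its output. For $j>j_0$, a decoding circuit computes the next hint $s_{j-1}=\operatorname{Dec}(z_j)$.

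The strength of $s_{j-1}$ is a fixed multiple of $\mu_j$, and hence of $\mu_{j-1}$. So one value of $\varepsilon$ works for all amplifiers.

We claim that $\operatorname{err}(I_j^*,s_j)\le\eta/2$ for all these $j$. This holds for $j=J$. If it holds for $j$, then $\operatorname{err}(\tilde I_j,s_j)\le\eta$. Lemma 4.3 gives
$$\operatorname{err}(I_j^*,z_j)\le C_3\eta+O(\varepsilon)\le\eta_0.\tag{2}$$
By Lemma 4.1(b), the next hint has error at most $\eta_0/\kappa=\eta/2$. This proves the claim, and (2) holds for $j=j_0$ as well.

**Collecting the output.** We apply $j_0$ decoding circuits to $z_{j_0}$, without further amplifiers. The result $z$ is carried by wires of strength $2^{-O(j_0)}\bar\mu$, and it satisfies $\operatorname{err}(I_0^*,z)\le2^{-j_0}$.

Output $i$ of the router is a collector that reads the wires of $Y_i$. Its weight is $k/100$ times their strength, so $\mu'=2^{-O(j_0)}\mu\ge\zeta^{O(1)}\mu$.

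Let $x'$ be the string given by Lemma 4.2(b) for $z$. Call a bundle vertex *bad* if it disagrees with the pattern of $x'$ or violates its predicate in $I_0^*$. At most an $(R+2)2^{-j_0}$ fraction of the $2Nk$ bundle vertices is bad. Call a bundle *spoiled* if at least a tenth of its vertices are bad. There are at most $20(R+2)2^{-j_0}N\le\zeta N$ spoiled bundles.

Suppose that neither $X_{\pi(i)}$ nor $Y_i$ is spoiled. A vertex of $X_{\pi(i)}$ that is not bad shows that $x'_{\pi(i)}=x_{\pi(i)}$. So at least $9/10$ of the wires of $Y_i$ carry $x_{\pi(i)}$. By Lemma 2.6(b), the collector's input $h$ satisfies $hx_{\pi(i)}\ge4/5-O(\varepsilon)\ge3/4$. The output therefore carries $x_{\pi(i)}$. Hence at most $\zeta N$ outputs are wrong.

**Size and tameness.** Since $J=O(\log N)$, there are $N^{O(1)}$ variables. All loads lie between $\mu/N^{O(1)}$ and $O(\mu)$. This bounds the total weight, and it makes all loads at least $1$ when $C$ is large.

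The polynomials come from a finite list. Each variable lies in a bounded number of modules, and by construction its loads are within a constant factor of each other. Finally, $\pi$ enters only through constants of circuits, which are pins. ∎

### 4.4 Technical claims and proofs

The next proof follows Dinur [Din07]. It uses walks of random length as in [RS07], and the degree reduction of [PY91].

*Proof of Lemma 4.1.* Let $d=\max\{5,\ d_{1/2}+q\}$. Add loops to make $H$ regular of degree $d+1$, and then add a $\frac12$-expander. The resulting multigraph $X$ is $d_1$-regular and has a loop at every vertex. Its nontrivial eigenvalues have absolute value at most some $\lambda<1$. Here $d_1$ and $\lambda$ are absolute constants. We fix an integer $t$ later, and we take $B\ge t$.

*Powering.* An *opinion* of a vertex is an assignment to its radius-$(t+1)$ ball in $X$. It is *valid* if it satisfies the predicates in the radius-$t$ ball. A *test* is a walk $v_0,\dots,v_L$ in $X$ with $L\in[2t]$. It *passes* if the opinions of its endpoints are valid and agree wherever both are defined.

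We list the tests with multiplicities, so that a uniformly random test has a uniform start, a uniform length and uniform steps. Given opinions, let $z(u)$ be the more likely opinion about $u$ at the end of a random walk from $u$ whose length is uniform in $\{0,\dots,t-1\}$.

Let $S$ be a set of vertices violated by $z$, of density $f\le1/t$. Let $W=0$ if the random test passes. Otherwise, let $W$ count the indices $i$ with $v_i\in S$ and $i,L-i\in[t]$.

Condition on $i$, on $v_i=u\in S$ and on $v_0$, and let $L-i$ be uniform in $[t]$. If the opinion of $v_0$ is invalid, the test fails. Otherwise it differs from $z$ at some $u'$ in the closed $H$-neighborhood of $u$. With probability at least $1/d_1$ we have $v_{i+1}=u'$. Given this, the opinion of $v_L$ about $u'$ is $z(u')$ with probability at least $1/2$, and then the test fails. Hence
$$\mathbb EW\ge\frac{t^2}{2t}\cdot\frac f{2d_1}=\frac{tf}{4d_1}.$$
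By expansion,
$$\mathbb EW^2\le\sum_{i,i'\in[t]}f\big(f+\lambda^{|i-i'|}\big)=O(tf).$$
So a test fails with probability at least $(\mathbb EW)^2/\mathbb EW^2=\Omega(tf)$. Taking $S$ as large as allowed gives
$$\Pr[\text{a test fails}]=\Omega\big(\min\{1,\ t\operatorname{err}(I,z)\}\big),\tag{3}$$
with an absolute constant.

*Composition.* Each vertex gets a block of bits, intended to hold the Hadamard encoding of its opinion. Each test gets a further block, prescribed to be the Hadamard encoding of the truth tables that the test involves. We pad the messages so that all blocks have the same length.

For each test, apply Lemma 2.2 to the set of triples of codewords that describe two opinions and truth tables for which the test passes. This set does not depend on $I$. Only $O_t(1)$ different sets occur, so we can repeat constraints until all lists have the same length.

Decode each vertex block to a nearest codeword. The code has relative distance $1/2$. So if a test fails on the decoded opinions, its triple of blocks is $\frac1{12}$-far from the accepted set. At least a $\gamma_0/12$ fraction of its constraints is then violated.

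*Degree reduction.* The graph $H'$ has one vertex for each slot of each constraint. The slots of a constraint form a clique, and the occurrences of each bit are joined by a $\frac12$-expander. The degree is at most $d-1$.

The predicate of a vertex requires that its constraint holds and that it agrees with its expander neighbors. For a prescribed bit, it also requires the prescribed value. This defines $I'$. The map $\operatorname{Dec}$ takes the majority over the occurrences of each bit, decodes the vertex blocks, and outputs the assignment $z$ defined above.

Let $e=\operatorname{err}(I',z')$. Give each prescribed bit its prescribed value, and each other bit its majority value. In a $\frac12$-expander, at least a quarter of the vertices of any minority have a neighbor outside it. So at most a $4e$ fraction of the slots differs from the value of its bit.

These values therefore violate at most a $5qe$ fraction of the constraints, and a test fails with probability $O(e)$. By (3), $\min\{1,t\operatorname{err}(I,z)\}\le C_0e$ for an absolute constant $C_0\ge1$. Setting $\eta_0=1/(2C_0)$ and $t=\lceil C_0\kappa\rceil$ proves (b).

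Let $\iota(v)$ be an occurrence of the code bit that stores the opinion of $v$ about itself. Such an occurrence exists, since changing one bit of an accepted triple must violate a constraint. The map $\operatorname{Enc}$ uses the restrictions of $z$ as opinions and fills in satisfying auxiliary bits. This gives (a).

For (c), consider the bits of all tests that start at $v$, and suppose that no occurrence of these bits is violated. Then the blocks of these tests are codewords, and the tests pass. All opinions used to define $z(v)$ agree with that of $v$ itself, so $z(v)=z'(\iota(v))$. Each violated vertex of $H'$ affects $O_t(1)$ vertices $v$, and (c) follows.

Finally, $H'$ has $O_t(m)$ vertices. In each of the three maps, every output bit depends on $O_t(1)$ input bits, and every input bit affects $O_t(1)$ output bits. So the maps have circuits of constant depth. ∎

The next proof is the iteration that Dinur uses to construct proximity testers.

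*Proof of Lemma 4.2.* Start with $N$ binary trees that copy each input $N$ times. Follow them with $N$ binary trees of selectors, each of which picks one of the inputs. The choices of the selectors realize any $\pi$.

Take the underlying graph, with predicates that check each copy and each selection. To each input and each output, attach a path whose vertices must equal their predecessors. These paths are the bundles. We give them a common length so that they cover at least half of the graph.

Property (a) holds. Property (b) holds with $R$ replaced by the number of vertices, $R_0=N^{O(1)}$, since it is trivial as soon as one predicate is violated.

Suppose that we have such a system with $m$ vertices, $p\ge m/2$ bundle vertices, and constant $R_i$. Apply Lemma 4.1 with $\kappa=6$, and let $m'$ be the size of $H'$. For each bundle vertex $v$, attach to $\iota(v)$ an equality path with $s=\lceil m'/p\rceil=O(1)$ new vertices. The paths of an old bundle form a new bundle.

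The new graph has maximum degree at most $d$ and at most $3m'$ vertices, and the new bundles cover at least half of it. Property (a) persists, with a constant increase in depth.

Consider an assignment with error $e\le\eta_0/3$. Its restriction $z'$ to $H'$ has error at most $3e$, so $z=\operatorname{Dec}(z')$ has error at most $e/2$. There are three sources of disagreement with a pattern:

- $z$ differs from some pattern on at most an $R_ie/2$ fraction of the old bundle vertices;
- $z'\circ\iota$ differs from $z$ on at most a $6Be$ fraction of them;
- at most a $2se$ fraction of the paths contains a violated vertex.

For $e>\eta_0/3$, property (b) is trivial with constant $3/\eta_0$. So we may take $R_{i+1}=R_i/2+O(1)$. After $O(\log N)$ steps, the constant is $O(1)$ and the size is $N^{O(1)}$. ∎

## 5 From switch networks to locally optimal cuts

In this section we prove Lemma 3.2. We first remove the switches, then the weights, and finally the polynomials. Each step is accurate to any desired constant, at the price of larger constants in the next step.

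We need one more element. A *kink* of size $\rho$ on a variable $y$ represents the utility $\rho|y|$. Formally, a state includes a bit $b$ with $by\ge0$, and $\rho b$ is added to the force on $y$. In a *tame family with kinks*, each variable has at most one kink, all kinks have bounded size, and their variables have bounded loads.

### 5.1 Removing switches

The next lemma builds an approximate kink of any size from a kink of constant size.

**Lemma 5.1** (Relays). *For every $0<\delta\le1/20$ there is a polynomial $U$ as follows. For every $w\ge1$ we can attach to a variable $x$ a* relay of size $w$. *It consists of private variables, plain modules with the single term $U$ and weights $\delta w,\delta^2w,\dots$, and one kink of size in $[1,1/\delta)$.*

*In every $(\delta/400)$-equilibrium of a network that contains the relay, there is a bit $b$ such that $bx\ge-\delta$ and the force of the relay on $x$ is within $\delta w$ of $bw$.*

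*Proof.* Let $\lambda\colon[-1,1]\to[0,1]$ be continuous and even, with $\lambda(x)=1$ for $|x|\le\delta/4$ and $\lambda(x)=0$ for $|x|\ge0.3\delta$. Define
$$\psi(x)=\frac5{6\delta}\int_0^x\lambda(s)\,ds,\qquad \chi(x)=\frac1\delta\int_0^x(1-\lambda(s))\operatorname{sgn}(s)\,ds.$$
Then $|\psi|\le1/4$ everywhere, and $|\psi(x)|>1/5$ when $|x|\ge\delta/4$. Let
$$U_0(x,x',u)=-20\Big(x'-\psi(x)-\frac u{10}\Big)^2+\frac{u\,\psi(x)}5+\chi(x).$$
This function is continuously differentiable. Let $U$ be a polynomial whose partial derivatives are within $\delta/400$ of those of $U_0$ on $[-1,1]^3$. It is a term, since a variable may fill several slots.

If $w<1/\delta$, the relay is a kink of size $w$ on $x$. Otherwise, it consists of new variables $x'$ and $u$, a module of weight $\delta w$ with the term $U(x,x',u)$, and a relay of size $\delta w$ on $x'$.

We argue by induction, and measure forces in units of $\delta w$. The smaller relay provides a bit $b$ with $bx'\ge-\delta$, and it exerts on $x'$ a force $F'$ with $|F'-b|\le\delta$. We show that the same bit works for $x$.

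If we compute forces with $U_0$ in place of $U$, then $x'$ and $u$ have regret at most $e=\delta/100$. Put
$$f=40\big(x'-\psi(x)-u/10\big).$$

*The variable $x'$.* Its force is $F'-f$. If $|x'|>1/2$, then $f$ has the sign of $x'$ and $|f|\ge6$, so the regret exceeds $1$. Hence $|x'|\le1/2$, and therefore $|f-b|\le\delta+2e\le0.1$.

*The variable $u$.* Its force is $f/10+\psi(x)/5$. This has sign $b$ and absolute value at least $0.09-0.05=0.04$. So $|u-b|\le25e$.

*The sign of $x$.* By the definition of $f$,
$$b\,\psi(x)\ge-\delta-\frac1{10}-\frac{1.1}{40}>-\frac15.$$
So $b=\operatorname{sgn}x$ whenever $|x|\ge\delta/4$. In particular, $bx\ge-\delta$, and $b=\operatorname{sgn}x$ whenever $\lambda(x)<1$.

*The force on $x$.* Now in units of $w$, the force of $U_0$ on $x$ is
$$\tfrac56\,\lambda(x)\big(f+u/5\big)+(1-\lambda(x))\operatorname{sgn}x.$$
This is within $\frac56(\delta+7e)<0.9\delta$ of $b$. Returning to $U$ adds at most $\delta^2/400$, so the total error is at most $\delta$. ∎

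**Lemma 5.2.** *For every tame family and every $\varepsilon>0$, we can replace each switch by plain modules and a kink, using private variables, so that the following hold. The result is a tame family with kinks. The total weight and the loads on old variables change by constant factors. For some $\varepsilon'>0$, the old variables of every $\varepsilon'$-equilibrium extend to an $\varepsilon$-equilibrium of the original network.*

*Proof.* Let $\delta$ be small and $K$ large. Consider a switch of weight $w$ and signal $g$. Introduce a variable $x$ with a relay of size $2w$. Replace the switch by a plain module of weight $w$ with signal
$$g/2-K(x-g/4)^2.$$
Its terms are $\phi/2-K(x-\phi/4)(x-\phi'/4)$, one for each ordered pair $\phi,\phi'$ of old terms. The loads on old variables at most double, and tameness is preserved.

Let $b$ be the bit of the relay, and put $f=2K(x-g/4)$. The force on $x$ is within $2\delta w$ of $w(2b-f)$. If $|x|>1/2$, then $f$ has the sign of $x$ and $|f|\ge K/2$, which violates the regret bound. So $|x|\le1/2$, and $|f-2b|=O(\delta+\varepsilon')$.

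Set $\theta=(1+b)/2$. Since $g=4x-2f/K$, we have $bg\ge-O(\delta+1/K)$. This gives condition 1 of Definition 2.4.

The new module exerts on an old variable $y$ the force
$$w\big(\tfrac12+\tfrac f4\big)\partial_yg=w\big(\theta\pm O(\delta+\varepsilon')\big)\partial_yg.$$
Terms have a bounded number of slots, so $\sum_y|\partial_yg|=O(1)$. The regrets of a set $S$ in the original network therefore sum to $O(\delta+\varepsilon')\,w(S)$. This gives condition 2. ∎

### 5.2 Removing weights

A *bounded system* is a sum of polynomials from a fixed finite list, together with kinks of bounded size, in which each variable occurs in boundedly many terms. The force on a variable is the partial derivative of this sum plus the force of its kink. A state is *$\varepsilon$-stable* if every variable has regret at most $\varepsilon$.

**Lemma 5.3.** *Consider a tame family with kinks and without switches, and let $\varepsilon>0$. Give each variable $y$ a number $\nu(y)$ of copies that is within a constant factor of its loads, with $\nu(y)=1$ if $y$ has a kink.*

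*Then each module can be replaced by terms on the copies of its variables so that the result is a bounded system. For some $\varepsilon'>0$, averaging the copies of each variable turns every $\varepsilon'$-stable state into an $\varepsilon$-equilibrium.*

*Proof.* Kinks are kept as they are. Let $\gamma$ be small and $K$ large. Consider a module with weight $w\ge1$ and signal $g$. Its variables have $O(w)$ copies in total.

Draw $\lceil Kw\rceil$ independent samples. A sample is a uniformly random term of the module, divided by $K$, in which each slot is filled with an independent uniformly random copy of its variable.

Let $\xi$ assign values in $[-1,1]$ to the copies, and let $\tau$ assign bits to them. Write $\bar\xi$ and $\bar\tau$ for the averages over the copies of each variable. By multilinearity and independence, the derivative of one sample at $\xi$ in direction $\tau$ has expectation
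$$\frac1K\sum_y\bar\tau_y\,\partial_yg(\bar\xi).$$
Its absolute value is $O(1/K)$. By Hoeffding's inequality, the sum over all samples deviates from its mean by more than $\gamma w$ with probability at most $2\exp(-\Omega(\gamma^2Kw))$.

Take a union bound over all $\tau$ and all $\xi$ in a grid of spacing $\gamma$. There are $(1/\gamma)^{O(w)}$ choices. The derivatives are Lipschitz, so the estimate extends to all $\xi$. For large $K$ we conclude that, with probability more than $1/2$,
$$\sum_y\ \sum_{c\text{ a copy of }y}\Big|F_c(\xi)-\frac{w\,\partial_yg(\bar\xi)}{\nu(y)}\Big|=O(\gamma w)\quad\text{for all }\xi,\tag{4}$$
where $F_c$ is the force of the samples on the copy $c$.

A sample contains any given copy with probability $O(1/w)$. So in expectation it shares a copy with at most $C'K$ other samples, for a constant $C'$. Delete each sample that shares a copy with more than $C'K/\gamma$ others. By Markov's inequality, with probability at least $1/2$ this deletes at most a $2\gamma$ fraction of the samples.

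Fix an outcome with both properties. After the deletion, (4) still holds, and each copy occurs in boundedly many terms. For a pin we use the same samples for both signs.

Now let $F_y$ and $F_c$ denote the total forces in the network and in the bounded system. Regret is affine in the value and $2$-Lipschitz in the force, so
$$\operatorname{reg}(\bar\xi_y,F_y)=\sum_c\operatorname{reg}\Big(\xi_c,\frac{F_y}{\nu(y)}\Big)\le\varepsilon'\nu(y)+2\sum_c\Big|F_c-\frac{F_y}{\nu(y)}\Big|,$$
where $c$ ranges over the copies of $y$. Sum over $y\in S$, and apply (4) to every module that meets $S$. The total is $O(\varepsilon'+\gamma)\,w(S)$. ∎

### 5.3 Removing polynomials

The last step passes through a quadratic utility. A related simulation of general functions by quadratic programs appears in [FGHS24]. For kinks we use the observation from [BBD+25] that odd-degree nodes with the same neighborhood receive the same label.

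**Lemma 5.4.** *For every family of bounded systems and every $\varepsilon>0$, each system can be turned into a simple graph of bounded degree, as follows.*

- *Each variable owns a bounded number of nodes. Adjacent nodes have owners that are equal or share a term.*
- *The labels of the nodes owned by a variable determine its value. Every locally optimal cut gives an $\varepsilon$-stable state.*
- *Changing the sign of a term $cx$ changes only edges between nodes owned by $x$.*

*Proof.* We proceed in three steps. In each step, the old regrets become as small as we wish once the parameters are chosen suitably and the new regrets are small enough.

*Step 1: a homogeneous quadratic utility.* Replace each variable $x$ by two variables $X$ and $Z$, and decode $x=X\operatorname{sgn}Z$. The variable $X$ inherits the kink of $x$. The variable $Z$ gets a kink whose size exceeds all other forces on it by at least $1$. Small regret then forces $Z$ to be close to a bit.

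A term $\phi(x_1,\dots,x_k)$ becomes $\phi(Z_1X_1,\dots,Z_kX_k)$. A term $cx$ is now quadratic, and we leave it in this form. Every other term has only monomials of even degree. By polarization, it is a finite sum of expressions $f(L)$, where $f$ is an even univariate polynomial and $L$ is a linear form with $|L|\le1$ on the cube.

For each such expression, choose $a$ so that the odd function $f'(s)+as$ is strictly increasing on $[-1,1]$. For an arbitrarily small $\gamma>0$, this function is uniformly within $\gamma$ of a step function
$$\gamma\sum_j\operatorname{sgn}(s-s_j),$$
whose thresholds $s_j$ are distinct and symmetric around $0$. Replace $f(L)$ by
$$-\frac a2L^2+\gamma\sum_jY_j\,(L-s_jZ_1),$$
with new variables $Y_j$ owned by $x_1$.

Suppose that all regrets are small enough. Then $Z_1$ is close to a bit, and for all but at most one $j$ the variable $Y_j$ is close to $\operatorname{sgn}(L-s_j\operatorname{sgn}Z_1)$. By the symmetry of the thresholds, the derivative with respect to $L$ is
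$$-aL+\gamma\sum_jY_j=f'(L)\pm O(\gamma).$$
So the force on each $X$ is close to $\operatorname{sgn}Z$ times the original force on $x$. Regret does not change when the value and the force are both negated, so the original regrets are small.

*Step 2: negative coefficients.* For each variable $X$ of the quadratic system, add a variable $\bar X$ and the term $-K(X+\bar X)^2$. Replace each monomial $cXY$ with $c>0$, where possibly $Y=X$, by $-c\bar XY$. No coefficient is positive now.

The forces on $X$ and $\bar X$ both equal $f=-2K(X+\bar X)$ up to an additive constant $C'$ that does not depend on $K$. If $|f|>C'+1$, then one of the two variables has a sign opposite to its force and regret at least $1$. So $\bar X=-X+O(1/K)$, and both forces are bounded.

The force on $X$ before this step equals $F_X-F_{\bar X}+O(1/K)$. By subadditivity, the old regret is at most
$$\operatorname{reg}(X,F_X)+\operatorname{reg}(\bar X,F_{\bar X})+O(1/K).$$

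*Step 3: the graph.* After scaling by a constant, the forces have the form
$$F_X=-\sum_Yp_{XY}Y+p_Xb_X.$$
Here $p_{XY}=p_{YX}$ and $p_X$ lie in $[0,1]$, only boundedly many $p_{XY}$ are nonzero for each $X$, and $b_X$ is the bit of the kink.

Let $Q$ be a large odd constant. Represent each variable $X$ by a set $V_X$ of $Q$ nodes, and decode $X$ as their average label. Between $V_X$ and $V_Y$, or inside $V_X$ if $Y=X$, place a graph whose adjacency matrix is within $o(Q)$ in operator norm of the constant matrix with entries $p_{XY}$. A random graph of density $p_{XY}$ has this property. We fix one such graph for each density, and use the empty graph for density $0$.

Finally, add $\lfloor p_XQ\rfloor$ nodes whose neighborhood is exactly $V_X$. Since $Q$ is odd, in a locally optimal cut they all have the label $-b_X$, where $b_X=\operatorname{sgn}X$.

For a node $v\in V_X$ with label $s_v$, let $F_v$ be $-1/Q$ times the sum of its neighbors' labels. Local optimality at $v$ says that $\operatorname{reg}(s_v,F_v)=0$. By the choice of the graphs, the average of $|F_v-F_X|$ over $V_X$ is $o(1)$ as $Q$ grows. Hence
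$$\operatorname{reg}(X,F_X)=\frac1Q\sum_{v\in V_X}\operatorname{reg}(s_v,F_X)=o(1).$$

The claims about owners hold by construction. The sign of a term $cx$ affects only the coefficients among $X$, $Z$, $\bar X$ and $\bar Z$. ∎

*Proof of Lemma 3.2.* Apply Lemmas 5.2, 5.3 and 5.4 in this order, each with the accuracy required by the previous one. In Lemma 5.3, the original variables get the numbers $\nu(y)$ from the statement. A private variable gets one copy if it has a kink, and otherwise its smallest load, rounded up.

The nodes of the skeleton are all these copies. Two copies are adjacent if they share a term of the bounded system. There are $O(W)$ copies, and each owns $O(1)$ nodes of $G$.

Lemmas 5.2 and 5.3 treat each module separately, so we can make the same choices for isomorphic modules with the same numbers of copies. This gives (i). Properties (ii)–(iv) follow from Lemma 5.4, because a pin is replaced only by terms of the form $cx$. ∎

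## References

- [AB17] A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *J. ACM*, 2017.
- [AF14] H. Arfaoui and P. Fraigniaud. What can be computed without communications? *SIGACT News*, 2014.
- [BBD+25] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038, 2025.
- [BBOS20] A. Balliu, S. Brandt, D. Olivetti and J. Suomela. How much does randomness help with locally checkable problems? *PODC*, 2020.
- [BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- [BHK+18] A. Balliu, J. Hirvonen, J. H. Korhonen, T. Lempiäinen, D. Olivetti and J. Suomela. New classes of distributed time complexity. *STOC*, 2018.
- [BHL+19] A. Balliu, J. Hirvonen, C. Lenzen, D. Olivetti and J. Suomela. Locality of not-so-weak coloring. *SIROCCO*, 2019.
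- [CD26] Y.-J. Chang and N. Dolatabadi. Introvert clustering for distributed graph algorithms. arXiv:2609.10044, 2026.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DR06] I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.
- [FGHS24] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
- [GKM09] C. Gavoille, A. Kosowski and M. Markiewicz. What can be observed locally? *DISC*, 2009.
- [Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- [HLW06] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- [Lin92] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.
- [MPX13] G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
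- [NS95] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 1995.
- [Pip85] N. Pippenger. On networks of noisy gates. *FOCS*, 1985.
- [PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- [RS07] J. Radhakrishnan and M. Sudan. On Dinur's proof of the PCP theorem. *Bull. AMS*, 2007.
- [SY91] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
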